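# A Direct Existence Proof for Elliptic Quasi-Variational Inequalities with Semimonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Kano, N. Kenmochi and Y. Murase [9] proved the solvability of elliptic quasi-variational inequalities in a reflexive Banach space, for a bounded multivalued semimonotone operator and Mosco continuous convex constraints, under a boundedness or a coercivity condition. We give a short proof of their theorems. The inequality is written in Minty's form, and the constraint is replaced by a fixed multiple of the distance penalty of C. Kanzow and D. Steck [10]. One application of Ky Fan's intersection lemma solves the resulting problem, and the penalty is exact. The proof needs no auxiliary variational inequality, no regularization and no pseudo-monotonicity.

## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. The data of a quasi-variational inequality are a multivalued operator $A:X\to X^*$, an element $g^*\in X^*$ and closed convex sets $K(v)\subset X$ depending on a parameter $v$. One looks for $u\in X$ and $u^*\in X^*$ with

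$$u\in K(u),\quad u^*\in Au,\quad \langle u^*-g^*,u-w\rangle\le 0,\quad \forall w\in K(u). \tag{1.1}$$

Such problems go back to A. Bensoussan and J. L. Lions [2], and a compactness method for them was developed by J. L. Joly and U. Mosco [8]. Kano, Kenmochi and Murase [9] extended it to operators $Au=\tilde A(u,u)$, where $\tilde A$ is bounded and semimonotone. Two methods of proof are closest to the present paper.

The first method freezes $v$, solves the variational inequality on $K(v)$, and finds a fixed point of the solution map. In [9] this requires a surjectivity theorem for sums of maximal monotone operators, a pseudo-monotonicity property of $\tilde A$, and the Schauder–Tychonoff theorem. It also requires a regularization by the duality mapping, which is removed by a passage to the limit. A. A. Khan and D. Motreanu [11] use a fixed point theorem for set-valued maps; see also [14]. In that version one still solves the frozen problems and proves that the solution map has a weakly closed graph. For a different approach to semimonotone operators, through Fitzpatrick's theory, see A. Visintin [16].

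The second method is due to Kanzow and Steck [10, Theorem 4.4], who treat a singlevalued bounded pseudo-monotone operator on a weakly compact convex set. Writing $d_v(w):=\operatorname{dist}(w,K(v))$, they solve

$$\langle Au-g^*,u-w\rangle+k\,d_u(u)\le k\,d_u(w),\quad\forall w, \tag{1.2}$$

for each $k\in\mathbf N$, by a sequential version of the theorem of H. Brézis, L. Nirenberg and G. Stampacchia [3]. They then let $k\to\infty$, using pseudo-monotonicity once more. Their theorem allows operators which are not semimonotone, but it does not cover the multivalued operators of [9].

Our purpose is to prove the theorems of [9] by replacing (1.2) with the single problem

$$\langle w^*-g^*,u-w\rangle+L\,d_u(u)\le L\,d_u(w),\quad \forall w,\ \forall w^*\in\tilde A(u,w), \tag{1.3}$$

where $u,w$ range over a fixed bounded convex set and $L$ is a strict bound for $\tilde A-g^*$ there. The penalty allows the test point $w$ to stay fixed while $u$ varies. For fixed $w$, semimonotonicity supplies *strongly* convergent approximations of $w^*$. So (1.3) passes directly to weak limits in $u$, and Ky Fan's lemma applies in its original form. Moreover, a solution of (1.3) already belongs to $K(u)$, so no limit in the penalty parameter is taken.

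The ingredients are known. The penalty and its semicontinuity are from [10, Lemma 4.3]. Exactness of distance penalties is classical in optimization [4, Proposition 2.4.3], and exact penalties are also used for Nash games [1]. Evaluating the operator at the test point is the device of G. J. Minty [15], and its use with intersection theorems is standard for fixed constraints [5]. The contribution here is their combination in (1.3). Besides elementary functional analysis, we quote only Ky Fan's lemma and the Eberlein–Šmulian theorem in proving Theorems 2.1 and 2.2.

## 2. Main results

Throughout, $X$ is a real reflexive Banach space. The norms of $X$ and $X^*$ are both written $|\cdot|$, and $\rightharpoonup$ denotes weak convergence. A multivalued operator is *bounded* if it maps bounded sets into bounded sets.

**Definition 2.1** ([9]). A multivalued operator $\tilde A:X\times X\to X^*$ with non-empty values is *semimonotone* if it has the following properties.

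**(SM1)** $\tilde A(v,\cdot)$ is maximal monotone for every $v\in X$.

**(SM2)** If $v_n\rightharpoonup v$ and $w^*\in\tilde A(v,w)$, then there are $w_n^*\in\tilde A(v_n,w)$ with $w_n^*\to w^*$ strongly.

We put $Au:=\tilde A(u,u)$ and denote problem (1.1) for this operator by $P(g^*)$. For a family $\{K(v);\,v\in D\}$, where $D\subset X$ is closed and convex, we consider two conditions on sequences $v_n\rightharpoonup v$ in $D$.

**(K1)** Every $w\in K(v)$ is the strong limit of a sequence $w_n\in K(v_n)$.

**(K2)** If $w_n\in K(v_n)$ and $w_n\rightharpoonup w$, then $w\in K(v)$.

**Theorem 2.1.** *Let $\tilde A$ be bounded and semimonotone, and let $K_0\subset X$ be non-empty, bounded, closed and convex. Let $K(v)$, $v\in K_0$, be non-empty closed convex subsets of $K_0$ satisfying* (K1) *and* (K2) *with $D=K_0$. Then $P(g^*)$ has a solution for every $g^*\in X^*$.*

**Theorem 2.2.** *Let $\tilde A$ be bounded and semimonotone, and let $K(v)$, $v\in X$, be closed convex subsets of $X$ satisfying* (K1) *and* (K2) *with $D=X$. Assume that some bounded set $G_0\subset X$ meets every $K(v)$, and that*

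$$\inf_{w^*\in Aw}\frac{\langle w^*,w-z\rangle}{|w|}\to\infty\quad\text{as }|w|\to\infty,\ \text{uniformly in }z\in G_0. \tag{2.1}$$

*Then $P(g^*)$ has a solution for every $g^*\in X^*$.*

These are Theorems 2.1 and 2.2 of [9], with some hypotheses removed. We do not assume that $X$ and $X^*$ are strictly convex. In Theorem 2.2 the sets $K(v)$ need not be bounded, and $G_0$ need not be closed or convex. The sign in (1.1) is that of (1.4) and of the proofs in [9]; it is misprinted in formula (2.1) there.

We recall the tools to be used. Bounded closed convex subsets of $X$ and $X^*$ are weakly compact. By the Eberlein–Šmulian theorem [13, Theorem 2.8.6], a subset of a Banach space is weakly compact if and only if every sequence in it has a subsequence converging weakly to a point of the set. The next statement is Ky Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Proposition 2.1** ([6, Lemma 1]). *Let $C$ be a non-empty convex subset of a Hausdorff topological vector space, and let $E(w)$, $w\in C$, be compact subsets of $C$. Suppose that the convex hull of any points $w_1,\dots,w_m\in C$ is contained in $E(w_1)\cup\dots\cup E(w_m)$. Then $\bigcap_{w\in C}E(w)\ne\emptyset$.*

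To handle multivalued operators we need an elementary case of the minimax theorem [7,12]. We include its usual proof.

**Proposition 2.2.** *Let $Y\subset X^*$ be weakly compact and convex, and let $Z\subset X$ be non-empty and convex. If $Y_z:=\{y^*\in Y;\ \langle y^*,z\rangle\le0\}$ is non-empty for each $z\in Z$, then $\bigcap_{z\in Z}Y_z\neq\emptyset$.*

**Proof.** Otherwise, by compactness, $Y_{z_1}\cap\dots\cap Y_{z_m}=\emptyset$ for some $z_i\in Z$. The compact convex set $\{(\langle y^*,z_i\rangle)_{i=1}^m;\ y^*\in Y\}$ is then disjoint from $(-\infty,0]^m$. Strict separation in $\mathbf R^m$ gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\langle y^*,z_i\rangle>0$ for all $y^*\in Y$. Thus $Y_z=\emptyset$ for $z=\sum\lambda_iz_i\in Z$, a contradiction. $\Diamond$

## 3. Proof of main theorems

**Proof of Theorem 2.1:** Since $\tilde A$ is bounded, we can fix $L>0$ such that

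$$|w^*-g^*|<L,\quad\forall v,w\in K_0,\ \forall w^*\in\tilde A(v,w). \tag{3.1}$$

For $v\in K_0$ the function $d_v(w):=\min_{y\in K(v)}|w-y|$ is convex in $w$; the minimum is attained because $K(v)$ is weakly compact. For $w\in K_0$ put

$$E(w):=\big\{u\in K_0;\ \langle w^*-g^*,u-w\rangle+L\,d_u(u)\le L\,d_u(w),\ \ \forall w^*\in\tilde A(u,w)\big\}.$$

*(Step 1) Each $E(w)$ is weakly compact.*

Let $u_n\in E(w)$, and let $x_n$ be a point of $K(u_n)$ nearest to $u_n$. After passing to a subsequence, $u_n\rightharpoonup u\in K_0$ and $x_n\rightharpoonup x$, where $x\in K(u)$ by (K2). Take any $w^*\in\tilde A(u,w)$ and $y\in K(u)$. By (SM2) and (K1), there are $w_n^*\in\tilde A(u_n,w)$ and $y_n\in K(u_n)$ converging strongly to $w^*$ and $y$. Since $u_n\in E(w)$,

$$\langle w_n^*-g^*,u_n-w\rangle+L|u_n-x_n|\le L|w-y_n|.$$

The norm is weakly lower semicontinuous, so in the limit

$$\langle w^*-g^*,u-w\rangle+L|u-x|\le L|w-y|.$$

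As $d_u(u)\le|u-x|$ and $y\in K(u)$ is arbitrary, $u\in E(w)$. The Eberlein–Šmulian theorem gives the claim.

*(Step 2) The sets $E(w)$ have a common point.*

Let $u$ be a convex combination of $w_1,\dots,w_m\in K_0$, and pick $\xi^*\in\tilde A(u,u)$. The function $z\mapsto\langle\xi^*-g^*,z\rangle+L\,d_u(z)$ is convex, so its value at $u$ is at most its value at some $w_j$. Together with the monotonicity of $\tilde A(u,\cdot)$, this gives, for all $w^*\in\tilde A(u,w_j)$,

$$\langle w^*-g^*,u-w_j\rangle\le\langle\xi^*-g^*,u-w_j\rangle\le L\,d_u(w_j)-L\,d_u(u).$$

Hence $u\in E(w_j)$, and Proposition 2.1 applies to $K_0$ with the weak topology. From now on, fix $u\in\bigcap_{w\in K_0}E(w)$.

*(Step 3) The point $u$ belongs to $K(u)$.*

Since $K(u)\subset K_0$ and $d_u$ vanishes on $K(u)$, we have

$$\langle w^*-g^*,u-w\rangle+L\,d_u(u)\le0,\quad\forall w\in K(u),\ \forall w^*\in\tilde A(u,w). \tag{3.2}$$

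Take for $w$ a point of $K(u)$ nearest to $u$, and any $w^*\in\tilde A(u,w)$. Then (3.2) gives $L|u-w|\le|w^*-g^*|\,|u-w|$. By (3.1) this forces $u=w\in K(u)$.

*(Step 4) The point $u$ solves $P(g^*)$.*

This is Minty's argument. By (SM1),

$$Au=\{y^*\in X^*;\ \langle y^*-z^*,u-z\rangle\ge0,\ \ \forall z\in X,\ \forall z^*\in\tilde A(u,z)\}, \tag{3.3}$$

so the bounded set $Au$ is closed and convex, hence weakly compact.

Given $w\in K(u)$, put $w_n:=u+\frac1n(w-u)\in K(u)$ and pick $w_n^*\in\tilde A(u,w_n)$. Applying (3.2) to $w_n$ gives $\langle w_n^*-g^*,u-w\rangle\le0$. By (3.1), a subsequence of $\{w_n^*\}$ converges weakly to some $y^*$, and $\langle y^*-g^*,u-w\rangle\le0$. Since $w_n\to u$ strongly, the inequalities $\langle w_n^*-z^*,w_n-z\rangle\ge0$ for $z^*\in\tilde A(u,z)$ pass to the limit. Thus $y^*\in Au$ by (3.3).

Proposition 2.2, with $Y=Au-g^*$ and $Z=u-K(u)$, now gives one $u^*\in Au$ such that $\langle u^*-g^*,u-w\rangle\le0$ for all $w\in K(u)$. $\Diamond$

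For Theorem 2.2 we truncate by a ball, as in [9]. One sufficiently large radius is enough.

**Proof of Theorem 2.2:** By (2.1), we can fix $M$ so large that $|z|\le M-1$ on $G_0$ and

$$\langle w^*,w-z\rangle>2M|g^*|\ge\langle g^*,w-z\rangle\quad\text{if }|w|=M,\ w^*\in Aw,\ z\in G_0. \tag{3.4}$$

Put $K_0:=\{w\in X;\ |w|\le M\}$ and $K_M(v):=K(v)\cap K_0$. These sets are non-empty, closed and convex, and they inherit (K2).

To check (K1), let $v_n\rightharpoonup v$ in $K_0$ and $w\in K_M(v)$. Choose $w_n\in K(v_n)$ with $\delta_n:=|w_n-w|\to0$, and choose $z_n\in K(v_n)\cap G_0$. Then

$$\tilde w_n:=\frac{w_n+\delta_nz_n}{1+\delta_n}\in K(v_n),\qquad|\tilde w_n|\le\frac{M+\delta_n+\delta_n(M-1)}{1+\delta_n}=M,\qquad\tilde w_n\to w.$$

Theorem 2.1 therefore provides $u\in K_M(u)$ and $u^*\in Au$ with

$$\langle u^*-g^*,u-w\rangle\le0,\quad\forall w\in K_M(u). \tag{3.5}$$

Taking $w\in K(u)\cap G_0$ in (3.5) and comparing with (3.4), we see that $|u|<M$. Hence, for any $w\in K(u)$, the point $u+t(w-u)$ lies in $K_M(u)$ for small $t>0$. Inserting it in (3.5) and dividing by $t$ gives (1.1). $\Diamond$

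## 4. Application to an obstacle problem

The following model case of [9, Application 4.2] illustrates Theorem 2.2 with a multivalued operator and unbounded constraint sets. Let $X:=H^1(0,1)$. Let $a,k:\mathbf R\to\mathbf R$ be continuous, with $0<c_0\le a\le c_1$ and $k\le k^*$ for constants $c_0,c_1,k^*$. Put

$$\langle B(v)u,w\rangle:=\int_0^1\{a(v)u_xw_x+uw\}\,dx,\qquad j(u):=\int_0^1|u(x)|\,dx,$$

$$\tilde A(v,u):=B(v)u+\partial j(u),\qquad K(v):=\{w\in X;\ w\ge k(v)\text{ on }[0,1]\}.$$

The operator $\tilde A$ is bounded, since $a$ is bounded and $j$ is Lipschitz. It has non-empty values and satisfies (SM1), since $\tilde A(v,\cdot)$ is the subdifferential of the continuous convex function $u\mapsto\frac12\langle B(v)u,u\rangle+j(u)$.

Weak convergence in $X$ implies uniform convergence on $[0,1]$. This gives (SM2) and (K2), and it gives (K1) with $w_n:=w+\max_{[0,1]}|k(v_n)-k(v)|$. Finally, the constant function $k^*$ belongs to every $K(v)$, and

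$$\langle w^*,w-k^*\rangle\ge\min\{c_0,1\}\,|w|_X^2-|k^*|(|w|_X+1),\quad\forall w^*\in Aw.$$

So (2.1) holds with $G_0=\{k^*\}$. By Theorem 2.2 and the subgradient inequality for $j$, for each $f\in L^2(0,1)$ there is $u\in K(u)$ such that

$$\int_0^1\{a(u)u_x(u_x-w_x)+u(u-w)\}\,dx+j(u)-j(w)\le\int_0^1f(u-w)\,dx,\quad\forall w\in K(u).$$
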